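# A Sharp Message-Length Threshold for Privacy Leakage in Sequential Multi-Agent LLM Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential multi-agent large language model (LLM) systems pass a message along a chain of agents, each holding a secret. A natural safeguard caps the mutual information between each agent's message and its own secret at $\epsilon$. Existing composition bounds for this safeguard grow with the number of agents. We ask when it protects pipelines of *every* depth. For independent fair-bit secrets, we prove a sharp threshold at a message length of $\log_2\log_2(1/\epsilon)$ bits. A constant factor below this length, the worst-case leakage over all depths is $\epsilon^{1/2+o(1)}$. A constant factor above it, a $b$-bit output can leak $b-o(1)$ bits, even if each agent reads its secret with probability at most $\epsilon$. The upper bound rests on a new length-independent martingale inequality for read-once branching programs. The lower bound is a recursive pipeline in which each extra message symbol nearly halves the local leakage.

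## 1 Introduction

LLM applications are often built as *sequential pipelines*, in which each agent combines the previous message with private context and passes on the result. Such a system is easiest to audit one agent at a time, by checking that each message says little about its sender's secret.

Asif and Mohammadi Amiri (2026) formalized this check as $I(O_i;S_i)\le\epsilon$, where $O_i$ is the message and $S_i$ the secret of agent $i$. They bounded the information that the last of $N$ messages carries about all the secrets by $(2^N-1)\epsilon$, and concluded that local constraints do not suffice in deep pipelines.

Their analysis does not involve the size of a message. Yet leakage can accumulate only if the message has room both to retain old information and to admit new information unnoticed. We therefore ask: *how long must messages be before small local leaks can build up into a large global one?*

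Messages over $q$ symbols leak at most $\log_2 q$ bits, but this bound does not improve as $\epsilon\to0$. We show that for fixed $q$ the leakage does vanish with $\epsilon$, uniformly in the depth. We also show that $\log_2(1/\epsilon)+O(1)$ symbols are enough to destroy this guarantee.

**Contributions.**

- We prove a depth-free leakage bound of $\sqrt\epsilon\,(q\log(1/\epsilon))^{O(q)}$ and show that the exponent $1/2$ is optimal.
- We construct locally private pipelines whose leakage approaches at least $\log_2(q-\log_2(1/\epsilon)-2)$ bits.
- We deduce a sharp threshold at $\log_2\log_2(1/\epsilon)$ bits per message.
- We show that no such guarantee holds for rare secret values or for secrets that are only pairwise independent.

## 2 Related Work

The closest work is Asif and Mohammadi Amiri (2026), whose model and leakage measures we use. Other recent analyses add per-step information budgets (Tailor, 2026; Yang et al., 2026) or compound per-agent disclosure probabilities (Tapwal et al., 2026). These bounds grow with depth until they reach a trivial ceiling. Narrow interfaces have also been studied as a defense. Eisenach et al. (2026) bound leakage by message size, and Pandey et al. (2026) analyze a canonical interface in a single round. To our knowledge, no earlier bound for this model tends to zero with $\epsilon$ uniformly in the depth.

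Our tools come from read-once branching programs. Brody and Verbin (2010) and Steinberger (2013) reduce width by random restrictions. We use the chunked form of this method due to Steinke et al. (2014), who also bound the level-one Fourier weight of width-$q$, length-$n$ programs by $O(\log n)^{q-2}$. Chattopadhyay et al. (2018) treat all levels. We also use the pairwise-distance potential from the weight lemma of Braverman et al. (2014). For regular programs, Lee et al. (2022) bound the level-one weight by $q-1$ times the acceptance probability. Chazelle (2018) gives a related length-independent bound for symmetric averaging systems.

These results do not directly give what we need. We must control the martingale that reveals the inputs of an arbitrary program in *reverse* order, with no dependence on length. Reversing the program would raise its width to $2^q$. Lemma A.2 is the main step in avoiding that loss.

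Our construction uses coalescence of chains driven by shared randomness, as in Propp and Wilson (1996). Its gain of a factor two per symbol is analogous to reversible pebbling (Bennett, 1989).

## 3 Problem Setup

### 3.1 Sequential Agent Pipeline

Starting from an empty message $O_0$, the agents compute
$$O_i=A_i(O_{i-1},D_i,S_i),\qquad i=1,\dots,N.$$
The secret $S_i$ takes finitely many values. The variable $D_i$ holds the agent's fresh task input and sampling randomness. Each message lies in $[q]=\{1,\dots,q\}$ with $q\ge2$, so its length is $b=\log q$. Throughout, $\log$ has base 2.

**Independence Structure.** We assume that $S_1,\dots,S_N,D_1,\dots,D_N$ are mutually independent. The maps $A_i$ are arbitrary.

### 3.2 Threat Model

The adversary knows the maps and distributions and sees only $O_N$. With $S=(S_1,\dots,S_N)$, the global leakage is
$$\mathcal L_{\rm global}=I(O_N;S).$$

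### 3.3 Privacy Objective

We study the *depth-free leakage*
$$\Lambda(q,\epsilon)=\sup\mathcal L_{\rm global},$$
where the supremum is over all depths and all $q$-symbol pipelines with fair-bit secrets such that $I(O_i;S_i)\le\epsilon$ for every $i$. Clearly $\Lambda(q,\epsilon)\le\log q$.

## 4 Theoretical Analysis of Depth-Free Leakage

### 4.1 Saturation for Short Messages

**Theorem 4.1 (Depth-Free Leakage Bound).** *There is an absolute constant $C$ with the following property. Let $0<\tau\le1/2$. Suppose that, for every $i$ and $s$, the law of $O_i$ given $S_i=s$ is within total variation distance $\tau$ of the law of $O_i$. Then, at every depth,*
$$\mathcal L_{\rm global}\le\tau\,\big(Cq^{25}\log(1/\tau)\big)^{q-1}.$$
*If every value of every secret has probability at least $p$, and $I(O_i;S_i)\le\epsilon\le p/2$ for all $i$, one may take $\tau=\sqrt{\epsilon/(2p)}$.*

**Proposition 4.2 (Square-Root Accumulation).** *For $0<\epsilon\le1$, we have $\Lambda(2,\epsilon)\ge\sqrt\epsilon/3$.*

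**Interpretation.** For a fixed alphabet, depth can amplify a local budget $\epsilon$ to about $\sqrt\epsilon$, and no further up to logarithms. The proofs are in Appendices A.1–A.3.

### 4.2 Full Leakage for Longer Messages

**Theorem 4.3 (Full Leakage from Rare Reads).** *Let $k\ge1$ and $m\ge2$ be integers, and let $\epsilon>2^{-k}$. Then*
$$\Lambda(m+k+1,\epsilon)\ge\log m.$$
*This holds even if each agent may read its secret with probability at most $\epsilon$, and even under the stronger constraint $I(O_i;S_i\mid O_{i-1})\le\epsilon$.*

**Interpretation.** A private coin splits the message between two symbols. The secrets then move it back and forth until the coin is forgotten. Each move concerns only one symbol, and hence about half of the probability. Implementing the moves recursively halves this probability again. The proof is in Appendix A.4.

### 4.3 The Threshold

**Corollary 4.4 (Message-Length Threshold).** *Fix $\beta\in(0,1)$. As $\epsilon\to0$,*
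$$\Lambda(2^b,\epsilon)=\begin{cases}\epsilon^{1/2+o(1)}&\text{if }1\le b\le(1-\beta)\log\log(1/\epsilon),\\ b-o(1)&\text{if }b\ge(1+\beta)\log\log(1/\epsilon).\end{cases}$$

*Proof.* Put $\ell=\log(1/\epsilon)$. For $q\le\ell$, Theorem 4.1 gives $\Lambda\le\sqrt\epsilon\,2^{O(q\log\ell)}$. Together with Proposition 4.2, this proves the first case. For $q\ge\ell+4$, Theorem 4.3 with $k=\lfloor\ell\rfloor+1$ gives $\Lambda\ge\log(q-\ell-2)$, which proves the second. ∎

### 4.4 Role of the Assumptions

**Rare Values.** Let the secrets be i.i.d. bits of entropy $\epsilon$, and let $O_i=S_1\oplus\dots\oplus S_i$. The local constraints hold, but $\mathcal L_{\rm global}\to1$. Some dependence on $p$ is therefore necessary.

**Dependent Secrets.** Let $B,U_1,U_2,\dots$ be independent fair bits, and set $S_{2j-1}=U_j$ and $S_{2j}=U_j\oplus B$. These secrets are pairwise independent. Use the symbols $0,1,0',1'$, starting from $0$. With probability $\epsilon$, an odd agent replaces the message by a primed copy of its secret. An even agent that receives a primed bit adds its secret modulo 2 and removes the prime. Otherwise messages are forwarded.

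Odd agents leak at most $\epsilon$. Even agents leak nothing, since their outputs depend only on $B$ and the coins. Yet $\Pr(O_{2j}=B)\to1$, so the global leakage tends to one bit.

### 4.5 Design Implications

Local audits give a depth-free certificate only for extremely narrow interfaces. One-byte messages already permit leakage approaching seven bits at $\epsilon=2^{-126}$. At realistic message lengths, a guarantee must therefore also limit depth or use further information about the agents. These are worst-case statements, and we make no empirical claim about trained models.

## 5 Conclusion and Future Work

For independent fair-bit secrets, local privacy constraints protect pipelines of unlimited depth up to a message length of $(1+o(1))\log\log(1/\epsilon)$, and fail beyond it.

Several finer questions remain open. Measured in symbols, the transition lies between $\Omega(\ell/\log\ell)$ and $\ell+O(1)$, where $\ell=\log(1/\epsilon)$. We do not know whether the logarithms in Theorem 4.1 are needed for fixed $q$. Our construction leaks almost one bit at depth $(1/\epsilon)^{O(\log\ell)}$, and we do not know whether polynomial depth suffices with $\ell+O(1)$ symbols.

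## A Appendix

### A.1 Proof of Theorem 4.1

**Model Setup.** A *width-$q$ program* consists of independent random maps, called layers, $f_1,\dots,f_{n-1}:[q]\to[q]$ and $f_n:[q]\to\{0,1\}$. Its output is $Z=f_n\circ\dots\circ f_1(1)$. Its reverse martingale and increments are
$$X_i=\mathbb E[Z\mid f_{>i}],\qquad \xi_i=X_{i-1}-X_i.$$
By orthogonality, $\sum_i\mathbb E\xi_i^2=\operatorname{Var}Z\le\mathbb EZ$. If the layers are generated from independent variables, conditioning on those variables gives the same martingale.

Let $\rho(x)=x^2/(2\tau)$ for $|x|\le\tau$, and $\rho(x)=|x|-\tau/2$ otherwise. This function is even and convex, and
$$|x|-\frac\tau2\le\rho(x)\le\min\Big\{|x|,\frac{x^2}{2\tau}\Big\},\qquad \rho(x+y)\le2\rho(x)+2\rho(y).\tag{1}$$

**Proposition A.1 (Small-Jump Bound).** *For an absolute constant $C_0$, every width-$q$ program satisfies*
$$\sum_i\mathbb E\rho(\xi_i)\le c_q\,\mathbb EZ,\qquad c_q=2\big(C_0q^{25}\log(1/\tau)\big)^{q-1}.$$

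**Permutation Layers.** We first treat layers that never merge states. The next lemma is proved in Appendix A.2.

**Lemma A.2 (Relative Variation).** *Let $g_1,\dots,g_n$ be independent, with $g_i$ a fair choice between two $q\times q$ permutation matrices $g_i^\pm$. For $\pi_0\in\mathbb R^q$ and $v\in\{0,1\}^q$, put*
$$X_i=\mathbb E[\langle g_n\cdots g_1\pi_0,v\rangle\mid g_{>i}],\qquad \xi_i=X_{i-1}-X_i.$$
*Then $\sum_i\mathbb E|\xi_i|\le K_q\,\mathbb E|X_0-X_n|$, where $K_q=O(q^{25})$.*

**Lemma A.3 (Truncated Form).** *In the same setting,*
$$\sum_i\mathbb E\rho(\xi_i)\le(4K_q+2)\,\mathbb E\rho(X_0-X_n).$$

*Proof.* Put $Y_i=X_i-X_n$. Let $\sigma$ be the largest $i$ with $|Y_i|>\tau$, or $0$ if there is none. This is a stopping time in the reverse order. Since $\rho''=1/\tau$ on $(-\tau,\tau)$, for $|y|\le\tau$ we have
$$\frac{\rho(y+x)+\rho(y-x)}2-\rho(y)\ge\frac1{2\tau}\int_0^\tau(|x|-t)_+\,dt=\frac{\rho(x)}2.$$
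Each $\xi_i$ is symmetric given $g_{>i}$. Telescoping and Jensen's inequality therefore give
$$\mathbb E\sum_{i>\sigma}\rho(\xi_i)\le2\,\mathbb E\rho(Y_\sigma)\le2\,\mathbb E\rho(Y_0).$$

On $\{\sigma\ge1\}$, write $\mathbb E'$ for expectation given $\sigma$ and $g_{>\sigma}$. Then $\mathbb E'|Y_0|\ge|Y_\sigma|>\tau$. Lemma A.2 for the first $\sigma$ layers, together with (1), gives
$$\mathbb E'\sum_{i\le\sigma}\rho(\xi_i)\le K_q\mathbb E'|Y_0-Y_\sigma|\le2K_q\mathbb E'|Y_0|\le4K_q\mathbb E'\rho(Y_0).$$
Take expectations and add the two bounds. ∎

We now prove Proposition A.1 by induction on $q$. For $q=1$, only $\xi_n=Z-\mathbb EZ$ can be nonzero, and $\mathbb E|\xi_n|\le2\mathbb EZ$. Assume $q\ge2$.

**Reduction to Binary Layers.** Draw two independent copies $f_i^\pm$ of each layer and an independent fair sign $s_i$, and realize $f_i$ as $f_i^{s_i}$. Given the collection $\Omega$ of all copies, the program is *binary*: each layer is a fair choice between two maps. Its increments are
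$$\zeta_i=\tfrac12\mathbb E[Z-Z^{(i)}\mid\Omega,s_{\ge i}],$$
where $Z^{(i)}$ is the output with $s_i$ flipped. The unused copy is independent of $(f_1,\dots,f_n)$, so $\mathbb E[\zeta_i\mid f_{\ge i}]=\xi_i/2$. Hence $\mathbb E\rho(\xi_i)\le4\mathbb E\rho(\zeta_i)$. At the cost of a factor 4, we may assume the program is binary, with signs $s_i$.

**Width Reduction.** Call a layer $i<n$ *colliding* if one of its two maps is not surjective. Cut the program into *chunks* immediately after each colliding layer. In each chunk, all layers but the last are permutation layers.

Let $L=\lceil\log(1/\tau)\rceil+1$, and fix a residue class modulo $L$. Call the chunks with index in this class *free*. Let $R$ denote the signs in all other chunks. Write $X_i^R$ and $\xi_i^R$ for the martingale and increments conditional on $R$.

A free chunk is *good* if it is the first free chunk, or if $R$ selects a non-surjective map in one of the preceding $L-1$ chunks. For a layer $i$ in a free chunk, let $B_i$ be the event that this chunk is not good. Then $B_i$ is independent of $s_{\ge i}$, and $\Pr(B_i)\le2^{1-L}\le\tau$.

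Given $R$, at most $q-1$ states are reachable at the entrance of a good chunk. Merge each good chunk with all later layers up to the next good chunk, or up to the end. After relabeling states, the merged layers form a width-$(q-1)$ program with the same output.

Suppose a good chunk occupies the layers $(a,a']$ and its merged layer occupies $(a,a'']$. For $a\le j\le j'\le a''$, (1) and Jensen's inequality give
$$\mathbb E[\rho(X_j^R-X_{j'}^R)\mid R]\le4\,\mathbb E[\rho(X_a^R-X_{a''}^R)\mid R].\tag{2}$$
Conditionally on $R$ and $s_{\ge a'}$, Lemma A.3 applies to layers $a+1,\dots,a'-1$, with $\pi_0$ the law of the state at time $a$. Apply (2) to the resulting bound, and also to layer $a'$. This yields
$$\sum_{a<i\le a'}\mathbb E[\rho(\xi_i^R)\mid R]\le4(4K_q+3)\,\mathbb E[\rho(X_a^R-X_{a''}^R)\mid R].$$
The differences on the right are the increments of the merged program. Summing over good chunks, using the induction hypothesis, and averaging over $R$, we obtain
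$$\sum_{i\text{ free}}\mathbb E[\rho(\xi_i^R)\mathbf 1_{B_i^c}]\le4(4K_q+3)\,c_{q-1}\mathbb EZ.\tag{3}$$

**Removing the Restriction.** For a free layer, $\xi_i=\mathbb E[\xi_i^R\mid s_{\ge i}]$. By Cauchy–Schwarz,
$$\big(\mathbb E[\xi_i^R\mathbf 1_{B_i}\mid s_{\ge i}]\big)^2\le\tau\,\mathbb E[(\xi_i^R)^2\mid s_{\ge i}].$$
Splitting $\xi_i$ according to $B_i$, and using (1) and Jensen's inequality, gives
$$\mathbb E\rho(\xi_i)\le2\,\mathbb E[\rho(\xi_i^R)\mathbf 1_{B_i^c}]+\mathbb E(\xi_i^R)^2.$$
By orthogonality, the last terms sum to at most $\mathbb EZ$. This step avoids a union bound over chunks, which is why the length $n$ never enters.

**Closing the Induction.** Use (3), sum over the $L$ residue classes, and restore the factor 4. Every width-$q$ program then satisfies
$$\sum_i\mathbb E\rho(\xi_i)\le4L\big(8(4K_q+3)c_{q-1}+1\big)\mathbb EZ.$$
Since $L\le3\log(1/\tau)$, this is at most $c_q\mathbb EZ$ for large enough $C_0$. Proposition A.1 follows.

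**Conclusion.** Fix an output symbol $y$ of positive probability. The maps $A_i(\cdot,D_i,S_i)$, with the last composed with the indicator of $y$, form a width-$q$ program. Let $F_y=\Pr(O_N=y\mid S)$ and
$$\eta_i=\mathbb E[F_y\mid S_{\ge i}]-\mathbb E[F_y\mid S_{>i}]=\mathbb E[\xi_i\mid S_{\ge i}].$$
By independence,
$$\eta_i=\sum_x\big(\Pr(O_i=x\mid S_i)-\Pr(O_i=x)\big)\Pr(O_N=y\mid O_i=x,S_{>i}).$$
Thus $|\eta_i|\le\tau$, and so $\eta_i^2=2\tau\rho(\eta_i)$. Jensen's inequality and Proposition A.1 give
$$\operatorname{Var}F_y=\sum_i\mathbb E\eta_i^2\le2\tau c_q\,\mathbb EF_y.$$
Using $\ln x\le x-1$,
$$I(O_N;S)=\sum_y\mathbb E\Big[F_y\log\frac{F_y}{\mathbb EF_y}\Big]\le\frac1{\ln2}\sum_y\frac{\operatorname{Var}F_y}{\mathbb EF_y}\le\frac{2q\tau c_q}{\ln2}.$$
This is the stated bound with $C=12C_0$. Finally, if one conditional law is at total variation distance $d$ from the law of $O_i$, Pinsker's inequality gives $I(O_i;S_i)\ge2pd^2$. This proves the last assertion. ∎

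### A.2 Proof of Lemma A.2

**Notation.** We may assume $q\ge2$ and $v\ne0$. All implicit constants are absolute, and $\|\cdot\|$ is the standard Euclidean norm. Put $\Delta=\mathbb E|X_0-X_n|$ and
$$\pi_i=\tfrac12(g_i^++g_i^-)\pi_{i-1},\qquad v_i=g_{i+1}^\top\cdots g_n^\top v,\qquad \nu_i(u)=\mathbb E|\langle u,v_i\rangle|.$$
Then $X_i=\langle\pi_i,v_i\rangle$ and
$$\nu_{i-1}(u)=\tfrac12\big(\nu_i(g_i^+u)+\nu_i(g_i^-u)\big).\tag{4}$$
Jensen's inequality gives $\mathbb E|X_i-X_n|\le\Delta$. So for $a\le c$,
$$\mathbb E\,\nu_c(g_c\cdots g_{a+1}\pi_a-\pi_c)=\mathbb E|X_a-X_c|\le2\Delta.\tag{5}$$

We will cut time into polynomially many phases. In each phase, the $\nu_i$ will be comparable to one Euclidean seminorm that all its layers preserve.

**Conditioning of the Norms.** Let $U_i$ be the span of the support of $v_i$. The seminorm $\nu_i$ depends only on the orthogonal projection onto $U_i$, and is a norm there. We have
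$$U_{i-1}=(g_i^+)^\top U_i+(g_i^-)^\top U_i,$$
so $\dim U_i$ changes at most $q-1$ times.

Let $\lambda_i$ be the least nonzero eigenvalue of $\mathbb Ev_iv_i^\top$, so that $\lambda_n\ge1$. If $\Pi^\pm$ are the orthogonal projections onto $(g_i^\pm)^\top U_i$, then
$$\mathbb Ev_{i-1}v_{i-1}^\top\succeq\tfrac12\lambda_i(\Pi^++\Pi^-).$$
When the dimension does not change, this gives $\lambda_{i-1}\ge\lambda_i$.

Otherwise, choose a basis of $0/1$ vectors for each of the two subspaces, and let $Q=\sum ww^\top$ over both bases. Then $\Pi^++\Pi^-\succeq q^{-2}Q$. The integer matrix $Q$ has range $U_{i-1}$ and trace at most $2q^2$. The product of its nonzero eigenvalues is a positive integer, so each is at least $(2q^2)^{1-q}$. Hence $\lambda_{i-1}\ge(2q^2)^{-q}\lambda_i$.

It follows that $\lambda_i\ge(2q^2)^{-q^2}$ for all $i$. Since $|\langle u,v_i\rangle|\le\sqrt q\|u\|$,
$$q^{-1/2}(2q^2)^{-q^2}\|u\|\le\nu_i(u)\le\sqrt q\,\|u\|\qquad(u\in U_i).\tag{6}$$

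**Ellipsoid Approximation.** We use the theorem of John (1948) in the following form. For every norm $\nu$ on a $d$-dimensional real space, there is an inner product $(\cdot,\cdot)$ whose norm satisfies $|u|\le\nu(u)\le\sqrt d\,|u|$, together with a probability measure $\mu$ on $\{u:|u|=\nu(u)=1\}$ such that
$$\int(Tu,u)\,d\mu=\operatorname{tr}(T)/d\quad\text{for every linear map }T.$$

Apply this to $\nu_i$ on $U_i$, obtaining $|\cdot|_i$ and $\mu_i$. Write $|u|_i^2=\langle u,G_iu\rangle$ with $G_i$ positive definite on $U_i$, and let $\theta_i=\frac12\ln\det G_i$. By (6), the eigenvalues of $G_i$ lie between $e^{-O(q^3)}$ and $q$. Thus $|\theta_i|=O(q^4)$.

**Monotonicity.** Consider any interval $[a,c]$ on which $\dim U_i=d$ is constant. By (4), we can choose, successively for $i=a+1,\dots,c$, which of the two matrices is named $g_i^+$, so that
$$\phi_i=\int\nu_i(g_i^+\cdots g_{a+1}^+u)\,d\mu_a(u)$$
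is nonincreasing, starting from $\phi_a=1$. Relabel the coordinates at each of these times so that $g_i^+$ is the identity, and write $h_i=g_i^-$. This changes neither $X_i$ nor $\theta_i$. Now all the $U_i$ in the interval equal one subspace $U$, which every $h_i$ preserves.

For $a<i\le c$, write $|u|_i=|Tu|_a$ and $|h_iu|_i=|T'u|_a$ on $U$, where $T,T'$ are positive and self-adjoint for $|\cdot|_a$. Both have determinant $e^{\theta_i-\theta_a}$. On the support of $\mu_a$ we have $|Tu|_a\ge(Tu,u)_a$, and likewise for $T'$. John's identity, (4), and the AM–GM inequality give
$$1\ge\phi_i\ge\frac{\operatorname{tr}T}d\ge e^{(\theta_i-\theta_a)/d},\qquad 2\phi_{i-1}-\phi_i\ge\frac{\operatorname{tr}T'}d.\tag{7}$$
Since $a$ was arbitrary, $\theta_i$ is nonincreasing while the dimension is constant.

**Phases.** Let $t=C_1q^9$ for a large absolute integer $C_1$, and let $\gamma=(24t)^{-2}$. Partition $\{0,\dots,n\}$ into $O(q^5/\gamma)=O(q^{23})$ intervals, called *phases*, on which the dimension is constant and $\theta_i$ drops by at most $\gamma$.

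Fix a phase $[a,c]$ with $a<c$, relabeled as above. By (7), $\phi_i\ge1-\gamma/d$, so $T$ and $T'$ have trace at most $d+\gamma$. The eigenvalues $\kappa_j$ of either one therefore satisfy
$$\sum_j(\kappa_j-1-\ln\kappa_j)\le2\gamma.$$
Since $e^x-1-x\ge\min\{x^2,1\}/4$, we get $|\ln\kappa_j|\le3\sqrt\gamma$. Thus $|u|_i$ and $|h_iu|_i$ are both within a factor $e^{3\sqrt\gamma}$ of $|u|_a$.

Let $G$ be $G_a$ extended by zero on $U^\perp$. The last comparison implies
$$e^{-12\sqrt\gamma}G\preceq h_i^\top Gh_i\preceq e^{12\sqrt\gamma}G,\tag{8}$$
and the same holds for $h_i^{-1}$.

**An Exactly Invariant Norm.** Form a graph on $[q]^2$ by joining $(x,y)$ to $(h_ix,h_iy)$ for $a<i\le c$. Taking a spanning forest, choose a nonempty set $\Sigma$ of at most $q^2$ of the $h_i$ that gives the same components. Define
$$\mathcal W(M)=\tfrac12M+\frac1{4|\Sigma|}\sum_{h\in\Sigma}(h^\top Mh+hMh^\top).$$
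This is a lazy symmetric Markov operator on $[q]^2$, with nonzero transition probabilities at least $1/(4q^2)$.

Its spectral gap on each nontrivial component is at least $1/(4q^6)$. Indeed, a mean-zero unit vector on a component has two entries differing by at least $1/q$. A path of length at most $q^2$ joins them, and the squared differences along it sum to at least $q^{-4}$.

Consequently $\bar G=\lim_j\mathcal W^j(G)$ exists, vanishes on $U^\perp$, and satisfies
$$\|\mathcal W^t(G)-\bar G\|_F\le e^{-t/(4q^6)}\|G\|_F.$$
For large $C_1$, this is at most a quarter of the least nonzero eigenvalue of $G$. By (8), $e^{-1/2}G\preceq\mathcal W^t(G)\preceq e^{1/2}G$. Hence $G/4\preceq\bar G\preceq2G$.

The entries of $\bar G$ are constant on components. So $\bar G$, and therefore $J=\bar G^{1/2}$, commutes with every $h_i$ in the phase. Combining the comparisons above, for $a\le i\le c$ and all $u\in\mathbb R^q$,
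$$\Omega(1)\,\|Ju\|\le\nu_i(u)\le O(\sqrt q)\,\|Ju\|.\tag{9}$$

**Variation Within a Phase.** Put $w_i=J\pi_i$, so that $w_i=\frac12(w_{i-1}+h_iw_{i-1})$. Following Braverman et al. (2014), let $\Psi(w)=\sum_{x<y}|w(x)-w(y)|$.

List the $2q$ entries of $w_{i-1}$ and $h_iw_{i-1}$. Their pairwise distances sum to $4\Psi(w_{i-1})$. Replacing two entries by their average lowers this sum by at least their distance. Averaging the $q$ corresponding pairs produces two copies of $w_i$. Therefore
$$\|w_{i-1}-w_i\|_1\le2\big(\Psi(w_{i-1})-\Psi(w_i)\big).$$
Since $\mathbb E|\xi_i|=\nu_i(\pi_{i-1}-\pi_i)$, (9) gives
$$\sum_{a<i\le c}\mathbb E|\xi_i|\le O(\sqrt q)\big(\Psi(w_a)-\Psi(w_c)\big).$$

Every realization $g$ of $g_c\cdots g_{a+1}$ preserves $\Psi$ and commutes with $J$. Hence
$$\Psi(w_a)-\Psi(w_c)\le q\|gw_a-w_c\|_1\le O(q^{3/2})\,\nu_c(g\pi_a-\pi_c).$$
Averaging over $g$ and using (5), the phase contributes $O(q^2\Delta)$.

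**Conclusion.** By (5), each layer between consecutive phases contributes at most $2\Delta$. There are $O(q^{23})$ phases, so $\sum_i\mathbb E|\xi_i|=O(q^{25}\Delta)$. ∎

### A.3 Proof of Proposition 4.2

Write bits as signs, and let $\delta=\sqrt\epsilon$. Each agent sends its secret with probability $\delta$ and otherwise forwards its input. The first agent uses a private fair sign as its input. Every $O_i$ is then fair, and
$$\mathbb E[O_i\mid S_i]=\delta S_i,\qquad M_N:=\mathbb E[O_N\mid S]=\delta\sum_i(1-\delta)^{N-i}S_i.$$
The relative entropy of a sign with mean $x$ from a fair sign lies between $x^2/(2\ln2)$ and $x^2$ bits. So each local leakage is at most $\epsilon$, while
$$I(O_N;S)\ge\frac{\mathbb EM_N^2}{2\ln2}\longrightarrow\frac{\delta}{(2-\delta)\,2\ln2}>\frac\delta3.\qquad∎$$

### A.4 Proof of Theorem 4.3

Fix a dyadic rational $\delta\in(0,1)$ and an integer $r\ge1$. Define
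$$e_0=0,\qquad e_k=(1-\delta)^{2r}+(2r+2)e_{k-1}.$$
Then $e_k\le(2r+2)^k(1-\delta)^{2r}$, which tends to zero as $r\to\infty$.

**Lemma A.4 (Transfers).** *Let $x,y,z_0,\dots,z_k$ be distinct symbols, and let $\alpha\in(0,1)$ be dyadic. There is a sequence of agents $\mathsf T_k(x\to y,\alpha)$, and an event $E$ of probability $\alpha$ determined by their secrets, such that:*

1. *An input outside $\{x,z_0,\dots,z_k\}$ is forwarded without any secret being read.*
2. *On input $x$, the output is $y$ with probability $\alpha$ and is $x$ otherwise. Each agent reads its secret with probability at most $(2-\delta)^{-k}$, and only on receiving $z_0$.*
3. *On input $x$, the events $\{\text{output}=y\}$ and $E$ differ with probability at most $e_k$.*

We say that the transfer *fires* when $E$ occurs.

*Proof.* Agents forward every symbol for which no action is specified.

**Base Case.** Write $\alpha=0.\alpha_1\dots\alpha_n$ in binary. The first agent changes $x$ to $z_0$. On receiving $z_0$, the $j$th of the next $n$ agents sends $y$, $z_0$, or $x$, according as its secret is less than, equal to, or greater than $\alpha_j$. A last agent changes $z_0$ to $x$. Let $E$ be the event that these $n$ secrets, read as a binary fraction, give a number less than $\alpha$. All three properties hold.

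**Recursive Step.** Write $z=z_k$, and use fresh agents for each of the following operations.

- Using a private coin, change $x$ to $z$ with probability $(1-\delta)/(2-\delta)$.
- Repeat $r$ times: apply $\mathsf T_{k-1}(x\to z,\delta)$, then $\mathsf T_{k-1}(z\to x,\delta)$.
- Apply $\mathsf T_{k-1}(x\to y,\alpha)$, then $\mathsf T_{k-1}(z\to y,\alpha)$.
- Change $z$ to $x$.

Property 1 is immediate. On input $x$, during the repetitions, the probabilities of $(x,z)$ alternate between
$$\frac{(1,\,1-\delta)}{2-\delta}\quad\text{and}\quad\frac{(1-\delta,\,1)}{2-\delta}.$$
Thus each of the $2r+2$ subtransfers receives its source symbol with probability at most $1/(2-\delta)$. Its input is independent of its own secrets and coins, which gives the reading bound. The last two subtransfers move the message to $y$ with probability $\alpha$ from either position. This proves property 2.

**Coalescence.** In the *ideal* dynamics, each subtransfer moves its source to its target exactly when it fires. Let $E$ be the event that these dynamics end at $y$ when started at $x$ after the private coin. This event depends only on secrets. It has probability $\alpha$, because the last two firing events are independent of the earlier ones.

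If any of the first $2r$ subtransfers fires, the ideal trajectories from $x$ and $z$ merge. They therefore fail to merge with probability at most $(1-\delta)^{2r}$. The actual trajectory departs from the ideal one with the same start with probability at most $(2r+2)e_{k-1}$. This proves property 3. ∎

**The Pipeline.** Since $\epsilon>2^{-k}$, we can choose $\delta$ with $(2-\delta)^{-k}\le\epsilon$. Use the symbols $1,\dots,m,z_0,\dots,z_k$. The first agent outputs $1$. Then apply $\mathsf T_k(1\to j,\alpha^{(j)})$ for $j=2,\dots,m$, with dyadic $\alpha^{(j)}$ close to $1/(m-j+2)$.

Since $S_i$ is independent of $O_{i-1}$, and $O_{i-1}$ determines whether $S_i$ is read,
$$I(O_i;S_i)\le I(O_i;S_i\mid O_{i-1})\le\Pr(\text{agent }i\text{ reads }S_i)\le\epsilon.$$

The output law does not depend on $r$, and can be made arbitrarily close to uniform on $[m]$. The output equals a function of the firing events except with probability at most $me_k$. By Fano's inequality, $H(O_N\mid S)\to0$ as $r\to\infty$. Hence $I(O_N;S)$ comes arbitrarily close to $\log m$. ∎

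**Depth.** For $m=2$ and large $k$, take $\alpha^{(2)}=1/2$, $r=k^3$, and $\delta$ a power of two in $[1/(2k),1/k]$. Each local leakage is then at most $\epsilon=2^{1-k}$, and $e_k\le(2k^3+2)^ke^{-k^2}=o(1)$. This pipeline uses $k+3$ symbols and $k^{O(k)}=(1/\epsilon)^{O(\log\log(1/\epsilon))}$ agents, and it leaks $1-o(1)$ bits.
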